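# Hold-Out Validation of Kernel Instrumental Regression Has a Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel instrumental variable (KIV) regression is minimax optimal in $L_2$ and, without identification, converges to the solution of minimum RKHS norm. These guarantees prescribe the second-stage penalty in terms of unknown parameters. We ask what KIV learns when the penalty is instead chosen to minimize the held-out second-stage loss. We answer this for homogeneous kernels with polynomial eigenvalue decay, a smooth first stage, and sample sizes with $m/n\to\theta$. There is an explicit constant $\theta_*$ such that the validated estimator converges if and only if $\theta\ge\theta_*$. Below the threshold it is inconsistent even in identified models. At and above the threshold, its limit is the solution of minimum $L_2$ norm, which does not depend on the kernel. Both effects are caused by first-stage sampling noise. We also determine the behavior of KIV for all vanishing deterministic penalties, and show that ending the search at penalties of order $1/m$ restores convergence for every $\theta$.

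## 1 Introduction

In nonparametric instrumental variable (NPIV) regression, an outcome $Y$, a regressor $X$ and an instrument $Z$ are related by
$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0 .$$
With $r_0=\mathbb E[Y\mid Z]$ and $\mathcal Th=\mathbb E[h(X)\mid Z]$, the structural function solves $\mathcal Th=r_0$. This equation is ill-posed and may have many solutions.

The KIV estimator of Singh et al. (2019) estimates $\mathcal T$ from $m$ pairs $(X,Z)$, and then runs a ridge regression with penalty $\lambda$ on $n$ pairs $(Y,Z)$. Meunier et al. (2024) prove that it converges in $L_2(X)$, at the minimax rate, to the solution $h_*$ of smallest norm in the reproducing kernel Hilbert space (RKHS). Their choice of $\lambda$ depends on exponents that a user does not know. Since Stage 2 is a regression, the obvious alternative is to choose $\lambda$ by its loss on held-out data. What does KIV learn then?

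Let $h_\circ$ be the solution of smallest $L_2(X)$ norm, and let the eigenvalues of the two kernels decay like $i^{-1/p_X}$ and $i^{-1/p_Z}$. Put $V=\mathbb E\operatorname{Var}(h_\circ(X)\mid Z)$, $\sigma^2=\mathbb E\operatorname{Var}(Y\mid Z)$, and
$$\theta_*=\frac{1+p_X}{1-p_X}\cdot\frac{(2-p_Z)(3-p_Z)}{6}\cdot\frac{V}{\sigma^2}. \tag{1}$$
For $m/n\to\theta\in(0,\infty)$, and under Assumptions 1–5 below, our contributions are as follows.

- **A sharp threshold.** Validated KIV converges in $L_2(X)$ if and only if $\theta\ge\theta_*$. For $\theta<\theta_*$ it stays away from every fixed function.
- **A different target.** When validated KIV converges, its limit is $h_\circ$, which in general differs from $h_*$.
- **All deterministic penalties.** As $\lambda$ decreases, the limit moves from $h_*$ to $h_\circ$ along an explicit path, and then ceases to exist. We locate both transitions.
- **A remedy.** If the smallest candidate penalty is of order $1/m$, validated KIV converges to $h_\circ$ for every $\theta$.

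No link condition is used, so severely ill-posed models are included.

### 1.1 Related Works

The closest results are those of Meunier et al. (2024) and their extension by Baquet and Van Bever (2026) to general link conditions, second-stage filters and misspecified targets. Both use deterministic penalties, and both identify $h_*$ as the limit in the well-specified case. If $\alpha$ is the order of the squared first-stage error, both require $\lambda\gtrsim\sqrt\alpha$. The two transitions found here occur below that range.

Estimators with an explicit $L_2$ penalty are known to target $h_\circ$ (Babii and Florens, 2020; Li et al., 2024). KIV has no such penalty and acquires one from noise. In finite dimensions this is the attenuation of split-sample IV (Angrist and Krueger, 1995), or the equivalence between input noise and Tikhonov regularization (Bishop, 1995).

Xu et al. (2021) tune two-stage estimators by out-of-sample stage losses. Selection rules with guarantees exist for other NPIV estimators (Liu and Tao, 2016; Li et al., 2024; Chen et al., 2025). Peysakhovich and Eckles (2018) and McGrath et al. (2025) observe, in linear models, that tuning for prediction can be unsuitable for a causal target. We know of no earlier result that determines the limit of validated KIV or gives a consistency threshold for it.

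Our calculation of the loss curve follows the random matrix analysis of ridge regression (Dobriban and Wager, 2018). It uses deterministic equivalents of the type in Hachem et al. (2007), derived by Gaussian integration by parts and the Poincaré inequality as in Pastur and Shcherbina (2011).

## 2 Background

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(X)$ or $L_2(Z)$, taken with respect to the marginals $\pi_X$ and $\pi_Z$. For operators, $\|\cdot\|$, $\|\cdot\|_{S_2}$ and $\|\cdot\|_{S_1}$ are the operator, Hilbert–Schmidt and trace norms. Null space and range are $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$, and $M_w$ is multiplication by $w$. Nonnegative random variables $A_n$ are *bounded away from zero in probability* if $\lim_{c\downarrow0}\limsup_n\mathbb P(A_n\le c)=0$.

The kernels $k_X,k_Z$ are measurable and bounded by one. Their RKHSs $\mathcal H_X,\mathcal H_Z$ are separable and embed injectively and densely in $L_2$. The integral operators $L_X,L_Z$ have nonincreasing eigenvalues $\mu_{X,i},\mu_{Z,i}$ and orthonormal eigenbases $e_{X,i},e_{Z,i}$.

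**Assumption 1 (Kernels).** For some $c_X,c_Z>0$ and $p_X,p_Z\in(0,1)$,
$$\mu_{X,i}\sim c_Xi^{-1/p_X},\qquad \mu_{Z,i}\sim c_Zi^{-1/p_Z}. \tag{EVD}$$
For each of $L_X,L_Z$ and each of its eigenvalues $\mu$,
$$\textstyle\sum_{i:\,\mu_i=\mu}e_i^2\quad\text{is almost everywhere constant.} \tag{HOM}$$

Periodic Matérn kernels on tori with the uniform measure satisfy both conditions. Under (HOM), if $F(L_Z)$ is trace class and $w$ is bounded, then
$$\sum_lF(\mu_{Z,l})e_{Z,l}(z)^2=\operatorname{Tr}F(L_Z),\qquad \operatorname{Tr}\big(F(L_Z)M_w\big)=\operatorname{Tr}F(L_Z)\int w\,d\pi_Z, \tag{2}$$
and likewise for $L_X$.

## 3 The KIV Estimator and Its Validation

We observe three independent i.i.d. samples: $\mathcal D_1=(\tilde x_i,\tilde z_i)_{i\le m}$, $\mathcal D_2=(y_i,z_i)_{i\le n}$ and $\mathcal D_3=(y_i',z_i')_{i\le n'}$. Throughout, $n\to\infty$, $m/n\to\theta\in(0,\infty)$ and $n'\gtrsim n$.

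**Stage 1.** For $h\in\mathcal H_X$, let
$$\hat{\mathcal T}h=\operatorname*{argmin}_{u\in\mathcal H_Z}\ \frac1m\sum_i\big(h(\tilde x_i)-u(\tilde z_i)\big)^2+\xi\|u\|_{\mathcal H_Z}^2 .$$
Equivalently, $\hat{\mathcal T}h(z)=\langle h,\hat F_\xi(z)\rangle_{\mathcal H_X}$, where $\hat F_\xi$ is the Tikhonov estimate of the conditional mean embedding.

**Stage 2.** Let
$$\hat h_\lambda=\operatorname*{argmin}_{h\in\mathcal H_X}\ \frac1n\sum_i\big(y_i-\hat{\mathcal T}h(z_i)\big)^2+\lambda\|h\|_{\mathcal H_X}^2 .$$

**Validation.** Given a deterministic finite grid $\Lambda_n\subset(0,\infty)$, let
$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda_n}\ \frac1{n'}\sum_i\big(y_i'-\hat{\mathcal T}\hat h_\lambda(z_i')\big)^2 .$$

**Assumption 2 (Well-specified target).** The minimum-$L_2$-norm solution $h_\circ$ belongs to $\mathcal H_X$.

For $0<\kappa<\infty$ define
$$h^{(\kappa)}=\operatorname*{argmin}_{h\in\mathcal H_X:\ \mathcal Th=r_0}\ \|h\|^2+\kappa\|h\|_{\mathcal H_X}^2 ,$$
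and set $h^{(0)}=h_\circ$ and $h^{(\infty)}=h_*$. In an identified model all of these equal $h_0$.

**Proposition 1.** *Each $h^{(\kappa)}$ exists and is unique. If $h_\circ\ne h_*$, then $h^{(\kappa)}\neq h_*$ for every finite $\kappa$.*

## 4 First-Stage Noise

Let $S=L_Z(L_Z+\xi)^{-1}$ be the population first-stage smoother, with eigenvalues $s_l$. Define
$$N=\operatorname{Tr}S^2,\qquad \alpha=\frac Nm,\qquad \operatorname{df}(\kappa)=\operatorname{Tr}L_X(L_X+\kappa)^{-1}.$$
Thus $N$ is the effective number of instruments. Define $\kappa_c$ and $\lambda_c$ by
$$\operatorname{df}(\kappa_c)=N,\qquad \lambda_c=\alpha\kappa_c\asymp N^{1-1/p_X}/m .$$
When $\xi\to0$ we have $\lambda_c\ll1/m\ll\alpha$.

The following heuristic explains these scales. The sampling noise in $\hat{\mathcal T}h$ has squared norm close to $\alpha\,\mathbb E\operatorname{Var}(h(X)\mid Z)$. On the solution set this equals $\alpha\|h\|^2$ minus a constant. It therefore acts as an $L_2$ penalty, which dominates the RKHS penalty once $\lambda\ll\alpha$. At $\lambda\asymp\lambda_c$, Stage 2 has as many degrees of freedom as there are effective instruments, and it can fit the first-stage noise. Doing so may improve prediction while making $\hat h_\lambda$ oscillate.

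We measure prediction by the normalized held-out error
$$\mathcal E(\lambda)=\frac1{\alpha n'}\sum_i\big(\hat{\mathcal T}\hat h_\lambda(z_i')-r_0(z_i')\big)^2 .$$
To describe its limit, let $\varrho$ be the $\mathrm{Beta}(2-p_Z,p_Z)$ law and $\Psi(\varphi)=\int(1+\varphi s^2)^{-1}\varrho(ds)$. For $\tau>0$, define $\varphi,\psi,D$ as functions of $\tau$ by
$$\psi=\Psi(\varphi),\qquad D=\varphi\psi=(\tau\psi)^{p_X}. \tag{3}$$
With a dot denoting $\tau\,d/d\tau$, put
$$\mathcal E_\infty(\tau)=V(\psi+\dot\psi)+\theta\sigma^2(D-\dot D).$$

**Proposition 2.** *The system (3) has a unique positive solution, which is smooth in $\tau$. We have $D-\dot D>(1-p_X)D$, and $D\to\infty$ as $\tau\to\infty$. For every $\tau>0$,*
$$\frac{\mathcal E_\infty(\tau)-V}{D(\tau)}>(1-p_X)\,\sigma^2(\theta-\theta_*),$$
*and the left side converges to the right side as $\tau\to0$.*

So the curve $\mathcal E_\infty$ dips below $V$ exactly when $\theta<\theta_*$.

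## 5 Limits and the Consistency Threshold

### 5.1 Assumptions for Stage 1

**Assumption 3 (Bounded density).** The law $\pi_{XZ}$ of $(X,Z)$ has a density $q\le M$ with respect to $\pi_X\otimes\pi_Z$.

**Assumption 4 (Smoothness and tuning).** For some $\beta_Z\in[1,2]$ with $\beta_Z>2p_Z$, the operator
$$K_0=L_Z^{-\beta_Z/2}\mathcal T:L_2(X)\to L_2(Z)$$
is well defined and compact, and $\xi\asymp m^{-1/(\beta_Z+p_Z)}$. If $\beta_Z=2$, then also $L_Z^{-1}r_0\in\overline{\mathcal R(\mathcal T)}$.

This strengthens the first-stage source condition of Meunier et al. (2024), and $\xi$ is their choice. It gives $N\asymp m^{p_Z/(\beta_Z+p_Z)}$ and $\alpha\asymp\xi^{\beta_Z}$. The last requirement is automatic when $\mathcal T$ has dense range.

### 5.2 Assumptions for Stage 2 and Main Results

**Assumption 5 (Moments).** The noise $\eta=Y-r_0(Z)$ has $\sigma^2(z):=\mathbb E[\eta^2\mid Z=z]\ge\underline\sigma^2>0$, and $\mathbb E[\eta^4\mid Z]$ is bounded.

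Assumptions 1–5 are in force from now on.

**Theorem 1 (Deterministic penalties).** *Let $\lambda=\lambda_n\to0$.*

1. *If $\lambda/\lambda_c\to\infty$ and $\lambda/\alpha\to\kappa_0\in[0,\infty]$, then $\|\hat h_\lambda-h^{(\kappa_0)}\|\to0$ in probability.*
2. *If $\lambda=O(\lambda_c)$, then for every $h\in L_2(X)$, $\|\hat h_\lambda-h\|$ is bounded away from zero in probability.*

By Proposition 1 and a subsequence argument, when $h_\circ\ne h_*$ the estimator converges to $h_*$ if and only if $\lambda/\alpha\to\infty$. In an identified model it is consistent if and only if $\lambda/\lambda_c\to\infty$.

**Theorem 2 (Validation curve).** *Uniformly for $\tau$ in compact subsets of $(0,\infty)$, $\mathcal E(\lambda_c/\tau)\to\mathcal E_\infty(\tau)$ in probability.*

Call a grid *wide* if it meets $[\lambda,2\lambda]$ for every $\lambda\in[m^{-1/p_X},1]$. A dyadic grid with $O(\log n)$ points suffices.

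**Theorem 3 (Sharp threshold).** *Let $\Lambda_n$ have $o(N)$ points, and let $\theta_*$ be given by (1).*

1. *If $\Lambda_n$ is wide and $\theta\ge\theta_*$, then $\|\hat h_{\hat\lambda}-h_\circ\|\to0$ in probability.*
2. *If $\Lambda_n$ is wide and $\theta<\theta_*$, then for every $h\in L_2(X)$, $\|\hat h_{\hat\lambda}-h\|$ is bounded away from zero in probability.*
3. *If $\min\Lambda_n\asymp1/m$, then $\|\hat h_{\hat\lambda}-h_\circ\|\to0$ in probability for every $\theta$.*

**Example 1 (An identified model).** Consider the noisy instrument model of Meunier et al. (2024). Here $X$ is uniform on $\mathbb T^d$ and $Z=X+\varepsilon$ modulo one, with $\varepsilon$ independent of $X$. Let the kernels have Fourier coefficients proportional to $(1+|\ell|^2)^{-\nu_X}$ and $(1+|\ell|^2)^{-\nu_Z}$, with $\nu_X,\nu_Z>d/2$. Let the Fourier coefficients of the density of $\varepsilon$ have modulus $\asymp(1+|\ell|)^{-a}$ with $a>2\nu_Z$, and let $h_0\in\mathcal H_X$. Then $\mathcal T$ is injective with dense range, and Assumptions 1–4 hold with $\beta_Z=2$, $p_X=d/(2\nu_X)$ and $p_Z=d/(2\nu_Z)$.

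For $d=\nu_X=\nu_Z=1$ the threshold is $\theta_*=15V/(8\sigma^2)$. Suppose that $U$ is nondegenerate Gaussian and independent of $(X,Z)$, so that there is no confounding at all. Then $\sigma^2=V+\operatorname{Var}U$. With $m=n$, validation over a wide grid is inconsistent exactly when $\operatorname{Var}U<7V/8$.

**Example 2 (A non-identified model).** Keep $d=\nu_X=\nu_Z=1$, and take $h_0(x)=\cos2\pi x+\cos4\pi x$ and $q(x,z)=1+\frac12h_0(x)\cos2\pi z$. Then
$$h_\circ=\cos2\pi x+\cos4\pi x,\qquad h_*=\tfrac{10}7\cos2\pi x+\tfrac47\cos4\pi x .$$
Penalties with $\alpha\ll\lambda\ll1$ lead to $h_*$. Validation as in Theorem 3 leads to $h_\circ$ or fails to converge.

**Remark (No fixed ratio is safe).** Setting $Y=r_0(Z)+\eta$ with independent centered $\eta$ gives a valid NPIV model, in which $\sigma^2$ can be arbitrarily small. Every fixed ratio $m/n$ therefore lies below $\theta_*$ for some model.

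## 6 Conclusion

First-stage noise decides what validated KIV learns. It replaces the minimum-RKHS-norm target by the minimum-$L_2$-norm target. When the ratio $m/n$ is below $\theta_*$, it also makes an inconsistent estimator the best predictor. A lower limit of order $1/m$ on the penalty prevents the second effect.

The results concern homogeneous kernels, Tikhonov regularization with deterministic $\xi$, and an independent validation sample. They give limits but not rates. Other first-stage filters, inhomogeneous designs, and validation that reuses the Stage 1 sample are not covered.

# Appendices

Appendix A proves Propositions 1 and 2. Appendix B derives the theorems from three lemmas, which are proved in Appendix C. Appendix D states the external results used. We write $\mathcal H=\mathcal H_X$, $p=p_X$ and $\kappa=\lambda/\alpha$. In a bound such as $o_P(1)\|f\|$, the random factor does not depend on $f$.

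## A Proofs of Propositions 1 and 2

**Proposition 1.** The solutions in $\mathcal H$ form a nonempty closed affine subspace. For $\kappa>0$ the criterion is the square of an equivalent Hilbert norm, so the minimizer exists and is unique.

Suppose $h^{(\kappa)}=h_*$ with $0<\kappa<\infty$, and put $v=h_*-h_\circ\in\mathcal N(\mathcal T)\cap\mathcal H$. The three first-order conditions are $\langle h_*,v\rangle+\kappa\langle h_*,v\rangle_{\mathcal H}=0$, $\langle h_*,v\rangle_{\mathcal H}=0$ and $\langle h_\circ,v\rangle=0$. Hence $\|v\|=0$. ∎

**Proposition 2.** The function $\Psi$ is strictly decreasing and $\varphi\Psi(\varphi)$ is strictly increasing. The system reads $\tau^p=\varphi^p(\varphi\Psi(\varphi))^{1-p}$. It therefore has a unique smooth solution, with $\dot\varphi>0$ and $\dot\psi<0$. From $D=(\tau\psi)^p$ we get $\dot D<pD$. As $\tau\to\infty$, we have $\varphi\to\infty$ and $D\to\int s^{-2}d\varrho=\infty$.

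Put
$$\omega(s)=\frac{\varphi}{1+\varphi s^2}+\frac{\dot\varphi}{(1+\varphi s^2)^2}.$$
Differentiation gives $\int\omega\,d\varrho=D+\dot D$ and $\int s^2\omega\,d\varrho=1-\psi-\dot\psi$. Since $\omega$ is decreasing, Chebyshev's association inequality gives
$$1-\psi-\dot\psi\le\rho\,(D+\dot D),\qquad \rho=\int s^2d\varrho=\frac{(2-p_Z)(3-p_Z)}6 .$$
Therefore $\mathcal E_\infty-V>D\,[\theta\sigma^2(1-p)-V\rho(1+p)]$, which is the stated inequality. As $\tau\to0$, we have $\varphi\to0$, $D/\varphi\to1$, $\dot\varphi/\varphi\to p$ and $\dot D/D\to p$. So $\omega/D\to1+p$ uniformly on $[0,1]$, which gives the limit. ∎

## B Proofs of Theorems 1–3

### B.1 Analysis Outline

We replace the first-stage noise by a Gaussian operator (Lemma 1). For $\lambda\gg\lambda_c$, that operator is nearly isometric on the relevant functions (Lemma 2). For $\lambda\asymp\lambda_c$, we compute the limit of the Stage 2 hat operator (Lemma 3). Smaller penalties are handled by monotonicity.

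**Scales.** Riemann sums and (EVD) give
$$\operatorname{Tr}S\asymp N,\qquad \frac{\operatorname{df}(\kappa_c/\tau)}N\to\tau^p,\qquad \frac1N\sum_ls_l^2\delta_{s_l}\to\varrho\ \text{ weakly}.$$
For the last claim, the numbers $t=\xi/\mu_{Z,l}$ have asymptotic counting density proportional to $t^{p_Z-1}$, and $s_l=1/(1+t)$. Since $\beta_Z>2p_Z$, we also have $N\lesssim m^{1/3-\epsilon}$ for some $\epsilon>0$.

**Norms.** On $\mathcal H$ define
$$\|f\|_\kappa^2=\|f\|^2+\kappa\|f\|_{\mathcal H}^2,\qquad |f|_\kappa^2=\alpha^{-1}\|\mathcal Tf\|^2+\|f\|_\kappa^2,\qquad |f|=|f|_{\kappa_c},$$
and let $[\cdot,\cdot]_\kappa$ be the inner product of $|\cdot|_\kappa$. With $U_\kappa=L_X(L_X+\kappa)^{-1}$, the map $U_\kappa^{1/2}$ is unitary from $L_2(X)$ onto $(\mathcal H,\|\cdot\|_\kappa)$.

Let $\mathcal K$ be $\mathcal H_Z$ with the norm $\|u\|_{\mathcal K}^2=\|u\|^2+\xi\|u\|_{\mathcal H_Z}^2=\|S^{-1/2}u\|^2$. Evaluation at $z$ is represented in $\mathcal K$ by $k_z=\sum_ls_le_{Z,l}(z)e_{Z,l}$, and $\|k_z\|_{\mathcal K}^2=\operatorname{Tr}S$ by (2). We write $\langle\cdot,\cdot\rangle_{\mathcal D_t}$ for the empirical inner product over the instruments in $\mathcal D_t$.

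**The Gaussian model.** Let $W$ be an isonormal process on $L_2(\pi_{XZ})$ and put $\check f(x,z)=f(x)-\mathcal Tf(z)$. Let $\mathbb W$ be the array $(W(e_{Z,l}\check e_{X,j}))_{l,j}$. Define $G=N^{-1/2}S\mathbb W$, that is,
$$Gf=N^{-1/2}\sum_ls_lW(e_{Z,l}\check f)\,e_{Z,l},$$
and set
$$B=\alpha^{-1/2}\mathcal T+G,\qquad \hat B=\alpha^{-1/2}\hat{\mathcal T},\qquad g=Gh_\circ .$$
By (2), $\mathbb E\langle Gf,Gv\rangle=\langle f,v\rangle-\langle\mathcal Tf,\mathcal Tv\rangle$.

The Stage 2 noise enters through $\zeta=(n\sqrt\alpha)^{-1}\sum_i\eta_ik_{z_i}$. Since $n\alpha\sim N/\theta$,
$$\mathbb E\|\zeta\|_{\mathcal K}^2=O(1),\qquad \mathbb E\langle\zeta,u\rangle_{\mathcal K}^2=(n\alpha)^{-1}\langle u,M_{\sigma^2(\cdot)}u\rangle\lesssim\|u\|^2/N. \tag{4}$$

**Three preliminary facts.**

**(P1)** *The operator $A_0=\mathcal T(\mathcal T^*\mathcal T+\alpha)^{-1/2}$, which represents $\alpha^{-1/2}\mathcal T$ in the norm $|\cdot|_0$, has $\|A_0\|\le1$ and $\|A_0\|_{S_2}^2=o(N)$.*

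Indeed, $\mathcal T=L_Z^{\beta_Z/2}K_0$ with $K_0$ compact, so the $j$th squared singular value of $\mathcal T$ is $o(j^{-\beta_Z/p_Z})$. Thus $\|A_0\|_{S_2}^2=o(\alpha^{-p_Z/\beta_Z})=o(N)$.

**(P2)** *If $K$ is a fixed compact operator on $L_2(X)$ that vanishes on $\mathcal N(\mathcal T)$, then $\|Kf\|\le o(1)|f|_0$.*

Indeed, the self-adjoint contractions $\sqrt\alpha(\mathcal T^*\mathcal T+\alpha)^{-1/2}$ converge strongly to the projection onto $\mathcal N(\mathcal T)$. Composing with $K$ gives norm convergence to zero. In particular, since $h_\circ\perp\mathcal N(\mathcal T)$,
$$\big|\langle h_\circ,f\rangle-\langle r_0,\mathcal Tf\rangle\big|\le o(1)|f|_0 . \tag{5}$$

**(P3)** *For deterministic Hilbert–Schmidt operators $A_1,A_2$,*
$$\mathbb E\|A_1\mathbb WA_2\|\le\sqrt M\big(\|A_1\|\|A_2\|_{S_2}+\|A_1\|_{S_2}\|A_2\|\big).$$

Indeed, conditional centering is a contraction and $q\le M$, so the covariance of the array $\mathbb W$ is at most $M$ times the identity. Add an independent Gaussian array to make the covariance equal to this bound, and apply Jensen's inequality and (D1). In particular,
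$$\mathbb E\sup_f\frac{\|Gf\|_{\mathcal K}}{\|f\|_\kappa}\lesssim1+\sqrt{\operatorname{df}(\kappa)/N}. \tag{6}$$

**Lemma 1 (Gaussian approximation).** *One can construct $W$, with $(\mathcal D_1,W)$ independent of $(\mathcal D_2,\mathcal D_3)$, and deterministic $h_n\to h_\circ$ in $\mathcal H$, such that the following hold for $\hat g=\alpha^{-1/2}(\hat{\mathcal T}h_n-r_0)$.*

- *(a) $|\langle u,u'\rangle_{\mathcal D_t}-\langle u,u'\rangle|\le o_P(1)\|u\|_{\mathcal K}\|u'\|_{\mathcal K}$ for $t=1,2,3$.*
- *(b) $\|(\hat B-B)f\|_{\mathcal K}\le o_P(1)|f|$ and $\|Bf\|_{\mathcal K}\le O_P(1)|f|$.*
- *(c) $\|\hat g-g\|_{\mathcal K}=o_P(1)$ and $\|g\|_{\mathcal K}=O_P(1)$.*

**Lemma 2 (Near isometry).** *For deterministic $\kappa\in[\kappa_c,1]$ there is a random $\delta$, with $\mathbb E\delta\le C\sqrt{\operatorname{df}(\kappa)/N}+o(1)$, such that for all $f,v\in\mathcal H$,*
$$\big|\langle Bf,Bv\rangle-[f,v]_0\big|\le\delta|f|_\kappa|v|_\kappa,\qquad |\langle g,Bv\rangle|+|\langle\zeta,Bv\rangle_{\mathcal K}|\le\delta|v|_\kappa,\qquad \big|\|g\|^2-V\big|\le\delta .$$

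Take $\kappa=b\kappa_c$ with $b$ fixed and large. With probability at least $1-Cb^{-p/2}-o(1)$ we have $\delta\le\frac12$, and then $\frac12|f|^2\le\|Bf\|^2+b\kappa_c\|f\|_{\mathcal H}^2$ for all $f$. Hence
$$|f|^2\le O_P(1)\big(\|Bf\|^2+\kappa_c\|f\|_{\mathcal H}^2\big). \tag{7}$$
By Lemma 1, (7) also holds with $\|\hat Bf\|_{\mathcal D_2}$ in place of $\|Bf\|$.

**Lemma 3 (Hat operator).** *Fix $\tau>0$. Let $\kappa=\kappa_c/\tau$ and $H=B(B^*B+\kappa)^{-1}B^*$, with $B$ viewed as a map $\mathcal H\to L_2(Z)$. For every bounded $w$, in probability,*
$$N^{-1}\operatorname{Tr}(HM_w)\to D(\tau)\int w\,d\pi_Z,\qquad \langle g,(I-H)g\rangle\to V\psi(\tau).$$

**Normal equations.** Write $\hat h_\lambda=h_n+\hat f$. Then, for all $v\in\mathcal H$,
$$\langle\hat g+\hat B\hat f,\hat Bv\rangle_{\mathcal D_2}+\kappa\langle h_n+\hat f,v\rangle_{\mathcal H}=\langle\zeta,\hat Bv\rangle_{\mathcal K},\qquad \mathcal E(\lambda)=\|\hat g+\hat B\hat f\|_{\mathcal D_3}^2 . \tag{8}$$

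### B.2 Large Penalties

Let $\bar h_\lambda$ minimize $|h-h_\circ|_0^2+\kappa\|h\|_{\mathcal H}^2$ over $\mathcal H$.

**Proposition 3.** *Let $\underline\lambda/\lambda_c\to\infty$. Uniformly over $\lambda\ge\underline\lambda$,*
$$\|\hat h_\lambda-\bar h_\lambda\|=o_P(1),\qquad \mathcal E(\lambda)\ge V+\tfrac12\|\hat h_\lambda-h_\circ\|^2-o_P(1).$$
*If $\lambda_c\ll\lambda\ll\alpha$, then $\mathcal E(\lambda)\to V$ and $\|\hat h_\lambda-h_\circ\|\to0$ in probability.*

*Proof.* Decreasing $\underline\lambda$ if necessary, assume $\underline\kappa=\underline\lambda/\alpha\to0$. Lemma 2 at $\underline\kappa$ has $\delta=o_P(1)$. Together with Lemma 1, it turns (8) into
$$\big|[\hat f,v]_\kappa+\kappa\langle h_n,v\rangle_{\mathcal H}\big|\le o_P(1)(1+|\hat f|_\kappa)|v|_\kappa,$$
simultaneously for all $\kappa\ge\underline\kappa$.

The function $\bar f=\bar h_\lambda-h_\circ$ satisfies $[\bar f,v]_\kappa=-\kappa\langle h_\circ,v\rangle_{\mathcal H}$, so $|\bar f|_\kappa\le\sqrt\kappa\|h_\circ\|_{\mathcal H}$. Subtract the two equations, take $v=\hat f-\bar f$, and absorb the small term on the left. This gives
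$$|\hat f-\bar f|_\kappa\le o_P(1)(1+\sqrt\kappa),\qquad |\hat f|_\kappa^2\le o_P(1)+O_P(1)\kappa .$$
The first claim follows from $|f|_\kappa^2\ge(1+\kappa)\|f\|^2$.

Next, $\underline\kappa\|\hat f\|_{\mathcal H}^2\le(\underline\kappa/\kappa)|\hat f|_\kappa^2=o_P(1)$ uniformly. Lemmas 1 and 2 at $\underline\kappa$ therefore give
$$\mathcal E(\lambda)=V+|\hat f|_0^2+o_P(1)(1+|\hat f|_0^2).$$
This implies the second claim. If $\kappa\to0$, then $|\hat f|_0=o_P(1)$, which gives the last claim. ∎

### B.3 Critical Penalties: Proof of Theorem 2

Let $\kappa=\kappa_c/\tau$ with $\tau$ in a compact set. Define $f_\tau$ by
$$\langle g+Bf_\tau,Bv\rangle+\kappa\langle f_\tau,v\rangle_{\mathcal H}=\langle\zeta,Bv\rangle_{\mathcal K}\qquad(v\in\mathcal H).$$
By (7), $|f_\tau|=O_P(1)$, and $\tau\mapsto f_\tau$ is Lipschitz in $|\cdot|$ with constant $O_P(1)$. Since $\kappa|\langle h_n,v\rangle_{\mathcal H}|\lesssim\sqrt{\kappa_c}\,|v|$, comparison with (8) gives $|\hat f-f_\tau|=o_P(1)$ uniformly. Hence
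$$\mathcal E(\lambda_c/\tau)=\|g+Bf_\tau\|^2+o_P(1)$$
uniformly. By the Lipschitz bound, it suffices to treat a fixed $\tau$.

We have $g+Bf_\tau=(I-H)g+\Pi\zeta$, where $\langle\Pi\zeta,u\rangle=\langle\zeta,Hu\rangle_{\mathcal K}$. The map $\Pi:\mathcal K\to L_2(Z)$ has norm $O_P(1)$ by (7) and Lemma 1(b).

Given $W$, the vector $\Pi\zeta$ is a sum of $n$ i.i.d. centered vectors $Y_i$. By (4), its covariance is $\Omega=(n\alpha)^{-1}HM_{\sigma^2(\cdot)}H$. We have $\|\Omega\|\lesssim1/N$, $\operatorname{Tr}\Omega=O_P(1)$ and $\sum_i\mathbb E[\|Y_i\|^4\mid W]=O_P(1/n)$. Thus
$$\operatorname{Var}\big(\|\Pi\zeta\|^2\mid W\big)\le2\operatorname{Tr}\Omega^2+\sum_i\mathbb E[\|Y_i\|^4\mid W]=o_P(1).$$
The cross term $\langle(I-H)g,\Pi\zeta\rangle$ is conditionally centered, with variance $O_P(1/N)$. Therefore
$$\|g+Bf_\tau\|^2=\langle g,(I-H)^2g\rangle+\theta N^{-1}\operatorname{Tr}(H^2M_{\sigma^2(\cdot)})+o_P(1).$$

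The eigenvectors of $H$ do not depend on $\tau$, and its eigenvalues have the form $\tau a/(1+\tau a)$ with $a\ge0$. So $\dot H=H-H^2$. Moreover, $\langle g,(I-H)g\rangle$ is convex in $\tau$ and $\operatorname{Tr}(HM_{\sigma^2(\cdot)})$ is concave. Their limits in Lemma 3 are differentiable, so their derivatives also converge in probability, by comparison with difference quotients. Since $(I-H)^2=(I-H)-\dot H$ and $H^2=H-\dot H$, the two terms converge to $V(\psi+\dot\psi)$ and $\theta\sigma^2(D-\dot D)$. ∎

### B.4 Small Penalties

**Proposition 4.** *Fix $\tau>0$ and $h\in L_2(X)$, and put $c_\tau=\theta(D-\dot D)(\tau)$. Let $\Lambda'\subset(0,\lambda_c/\tau]$ be deterministic with $o(N)$ points. Then*
$$\min_{\lambda\in\Lambda'}\mathcal E(\lambda)\ge\tfrac12\underline\sigma^2c_\tau-o_P(1),$$
*and $\min_{\lambda\in\Lambda'}\|\hat h_\lambda-h\|$ is bounded away from zero in probability.*

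*Proof.* Condition on $\mathcal D_1$, $W$ and all instruments. Then $\hat h_\lambda$ is a fixed function plus $\Gamma_\lambda\boldsymbol\eta$, where $\boldsymbol\eta\in\mathbb R^n$ is the Stage 2 noise and $\Gamma_\lambda:\mathbb R^n\to\mathcal H$ is linear. With $\hat C=n^{-1}\sum_i\hat F_\xi(z_i)\otimes\hat F_\xi(z_i)$,
$$\Gamma_\lambda\Gamma_\lambda^*=n^{-1}\hat C(\hat C+\lambda)^{-2},$$
which increases as $\lambda$ decreases.

Let $A_\lambda$ denote either $\hat B\Gamma_\lambda$ with target norm $\|\cdot\|_{\mathcal D_3}$, or $\Gamma_\lambda$ with target space $L_2(X)$. Both $\mathcal E(\lambda)$ and $\|\hat h_\lambda-h\|^2$ have the form $\|y+A_\lambda\boldsymbol\eta\|^2$ with $y$ fixed. Write $\Gamma$ and $A$ for the operators at $\lambda_c/\tau$.

*Step 1: operator norm.* For $x\in\mathbb R^n$ and $f=\Gamma x$, the normal equations give
$$\|\hat Bf\|_{\mathcal D_2}^2+(\kappa_c/\tau)\|f\|_{\mathcal H}^2\le\|x\|_{\mathbb R^n}^2/(n\alpha).$$
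By (7), $|\Gamma x|^2\le O_P(1/N)\|x\|_{\mathbb R^n}^2$. So $\|A\|^2=O_P(1/N)$ in both cases.

*Step 2: Hilbert–Schmidt norm.* Let $\boldsymbol\eta^*$ be an independent vector of random signs and $f^*=\Gamma\boldsymbol\eta^*$. Then $\|A\|_{S_2}^2$ is the conditional mean of $\|A\boldsymbol\eta^*\|^2$. The argument of B.3, with this noise and with $g,\hat g,h_n$ replaced by zero, gives
$$|f^*|=O_P(1),\qquad \|Bf^*\|^2\to c_\tau,\qquad \|\hat Bf^*\|_{\mathcal D_3}^2\to c_\tau .$$
In the first case, therefore, $\|A\|_{S_2}^2\ge c_\tau-o_P(1)$.

For the second case, Step 1 and (P1) bound the conditional mean of $\alpha^{-1}\|\mathcal Tf^*\|^2$ by $\|A_0\|_{S_2}^2\,O_P(1/N)=o_P(1)$. Hence $\|Gf^*\|^2\to c_\tau$. Apply (6) at $\kappa_c/b$, with $b\ge1$ fixed. For each $\epsilon>0$ there is $C_\epsilon$, independent of $b$, such that with probability at least $1-\epsilon-o(1)$,
$$\tfrac12\sqrt{c_\tau}\le C_\epsilon b^{p/2}\big(\|f^*\|+b^{-1/2}\big).$$
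Since $p<1$, taking $b$ large shows that $\|f^*\|$ is bounded away from zero in probability. By Markov's inequality, so is $\|A\|_{S_2}$.

*Step 3: all smaller penalties.* For $\lambda\le\lambda_c/\tau$, the singular values of $A_\lambda$ dominate those of $A$. Choose a contraction $J$ such that $JA_\lambda$ has exactly the singular values of $A$. Put $Q=\|Jy+JA_\lambda\boldsymbol\eta\|^2$, so that $Q\le\|y+A_\lambda\boldsymbol\eta\|^2$. By Assumption 5, conditionally,
$$\mathbb EQ\ge\|Jy\|^2+\underline\sigma^2\|A\|_{S_2}^2,\qquad \operatorname{Var}Q\lesssim\|A\|^2\big(\|Jy\|^2+\|A\|_{S_2}^2\big).$$
Chebyshev's inequality bounds the conditional probability of $Q\le\frac12\underline\sigma^2\|A\|_{S_2}^2$ by $C\|A\|^2/\|A\|_{S_2}^2=O_P(1/N)$. This bound does not depend on $\lambda$, so a union bound over $\Lambda'$ completes the proof. ∎

### B.5 Proof of Theorem 1

Part 2 is Proposition 4 for a single point. The case $\kappa_0=0$ of part 1 is in Proposition 3.

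For $\kappa_0>0$, it remains to show that $\bar h_\lambda\to h^{(\kappa_0)}$. This function minimizes
$$\lambda^{-1}\|\mathcal Th-r_0\|^2+\kappa^{-1}\|h-h_\circ\|^2+\|h\|_{\mathcal H}^2 .$$
Comparison with $h^{(\kappa_0)}$ shows that $\bar h_\lambda$ is bounded in $\mathcal H$ and that $\mathcal T\bar h_\lambda\to r_0$. By lower semicontinuity, every weak limit point minimizes $\kappa_0^{-1}\|h-h_\circ\|^2+\|h\|_{\mathcal H}^2$ over the solutions. On the solution set, $\|h-h_\circ\|^2=\|h\|^2-\|h_\circ\|^2$, so the limit point is $h^{(\kappa_0)}$. The compact embedding of $\mathcal H$ gives convergence in $L_2(X)$. ∎

### B.6 Proof of Theorem 3

Let $u_\lambda=\hat{\mathcal T}\hat h_\lambda-r_0$ and let $\eta'$ be the validation noise. Up to a term free of $\lambda$, the validation loss is $\|u_\lambda\|_{\mathcal D_3}^2-2\langle\eta',u_\lambda\rangle_{\mathcal D_3}$. A conditional second-moment bound gives
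$$\max_{\lambda\in\Lambda_n}\frac{|\langle\eta',u_\lambda\rangle_{\mathcal D_3}|}{\|u_\lambda\|_{\mathcal D_3}}=O_P\Big(\sqrt{\#\Lambda_n/n'}\Big)=o_P(\sqrt\alpha).$$
Completing the square yields
$$\sqrt{\mathcal E(\hat\lambda)}\le\min_{\lambda\in\Lambda_n}\sqrt{\mathcal E(\lambda)}+o_P(1). \tag{9}$$
In all three parts the grid has a point of order $1/m$. Proposition 3 and (9) thus give $\mathcal E(\hat\lambda)\le V+o_P(1)$.

*Part 3.* Apply the lower bound of Proposition 3 with $\underline\lambda=\min\Lambda_n$.

*Part 1.* By Proposition 2, we can choose $\tau_1$ with $\frac12\underline\sigma^2c_{\tau_1}>V$. Proposition 4 then excludes $\hat\lambda\le\lambda_c/\tau_1$, with probability tending to one. For any $0<\tau_0<\tau_1$, Proposition 2 gives $\min_{[\tau_0,\tau_1]}\mathcal E_\infty>V$, so Theorem 2 excludes $\lambda_c/\hat\lambda\in[\tau_0,\tau_1]$.

Hence $\hat\lambda/\lambda_c\to\infty$ in probability. There is then a deterministic $\underline\lambda\gg\lambda_c$ with $\mathbb P(\hat\lambda\ge\underline\lambda)\to1$, and Proposition 3 applies as in part 3.

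*Part 2.* By Proposition 2, there are $\tau_0,\epsilon>0$ with $\mathcal E_\infty\le V-\epsilon$ on $[\tau_0/2,\tau_0]$. Since $\lambda_c\gg m^{-1/p_X}$, a wide grid has a point in the corresponding range. Theorem 2 and (9) give $\mathcal E(\hat\lambda)\le V-\epsilon+o_P(1)$.

By Proposition 3, $\mathbb P(\hat\lambda\ge\underline\lambda)\to0$ for every sequence $\underline\lambda\gg\lambda_c$. This means that $\hat\lambda/\lambda_c=O_P(1)$. Apply Proposition 4 to $\Lambda_n\cap(0,\lambda_c/\tau]$ for each fixed $\tau$, and then let $\tau\downarrow0$. ∎

## C Some Bounds

### C.1 Proof of Lemma 1

*Part (a).* Let $\hat S_t$ be the average of $k_z\otimes k_z$ over $\mathcal D_t$, as an operator on $\mathcal K$. Its mean is $S$, and $\mathbb E\|\hat S_t-S\|_{S_2}^2\lesssim(\operatorname{Tr}S)^2/n\to0$.

*Decomposition.* Put $J=(I+\hat S_1-S)^{-1}$, so that $\|J-I\|=o_P(1)$ on $\mathcal K$. Since $\xi\|u\|_{\mathcal H_Z}^2=\langle u,(I-S)u\rangle_{\mathcal K}$, Stage 1 is $\hat{\mathcal T}f=Jm^{-1}\sum_if(\tilde x_i)k_{\tilde z_i}$. As $\beta_Z\ge1$, we have $\mathcal Tf\in\mathcal K$. Using $J\hat S_1=I-J(I-S)$,
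$$\hat{\mathcal T}f=\mathcal Tf-J(I-S)\mathcal Tf+\sqrt\alpha\,J\hat Gf,\qquad \hat Gf=\frac1{\sqrt{mN}}\sum_i\check f(\tilde x_i,\tilde z_i)k_{\tilde z_i}. \tag{10}$$

*Coupling.* We construct $W$ so that
$$\|(\hat G-G)f\|_{\mathcal K}\le o_P(1)\|f\|_{\kappa_c}. \tag{11}$$
Let $t_j$ be the eigenvalues of $U_{\kappa_c}$, so that $\sum_jt_j=N$. In orthonormal bases for the two norms in (11), $\hat G$ is the matrix $m^{-1/2}\sum_i\Xi_i$, where
$$(\Xi_i)_{lj}=N^{-1/2}\sqrt{s_lt_j}\;e_{Z,l}(\tilde z_i)\,\check e_{X,j}(\tilde x_i,\tilde z_i).$$
The $\Xi_i$ are i.i.d. and centered. By (2) and Jensen's inequality, $\|\Xi_i\|_{S_2}^2\le4\operatorname{Tr}S$. The matrix of $G$ is Gaussian with the same covariance.

Let $k=\lceil N^{1+\epsilon}\rceil$ with $\epsilon>0$ small. By (D2), the leading $k\times k$ blocks can be coupled with root mean squared Hilbert–Schmidt distance $O(k\sqrt{N/m}\log m)=o(1)$. Extend this coupling to $(\mathcal D_1,W)$ by conditional distributions, independently of the other samples.

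It remains to show that both matrices are negligible outside this block. We have $s_l\lesssim(N/l)^{1/p_Z}$ and $t_j\lesssim(N/j)^{1/p}$. For a large constant $C$, the entries with $\max(l,j)>m^C$ therefore have total second moment $o(1)$.

The remaining entries form two rectangles $I_1\times I_2$, on each of which one index exceeds $k$. By the covariance bound in (P3), the matrix variance on such a rectangle is at most
$$\frac MN\Big(\max_{I_1}s_l\sum_{I_2}t_j+\max_{I_2}t_j\sum_{I_1}s_l\Big)\lesssim N^{-\epsilon'}$$
for some $\epsilon'>0$. By (D3), the empirical rectangle has expected norm $O(\sqrt{N^{-\epsilon'}\log m}+\sqrt{N/m}\log m)=o(1)$. By (P3), the Gaussian rectangle has expected norm $o(1)$. This proves (11).

*Part (b).* Let $w_l$ be the coefficients of $K_0f$. Then
$$\|(I-S)\mathcal Tf\|_{\mathcal K}^2=\xi^{\beta_Z}\sum_l\frac{(\mu_{Z,l}/\xi)^{\beta_Z-1}}{1+\mu_{Z,l}/\xi}\,w_l^2\le\xi^{\beta_Z}\|K_0f\|^2. \tag{12}$$
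By (P2), this is at most $o(\alpha)|f|_0^2$. Since $\|Su\|_{\mathcal K}\le\|u\|$, it also follows that $\|\mathcal Tf\|_{\mathcal K}\lesssim\sqrt\alpha|f|_0$. Combine these bounds with (6), (10) and (11).

*Part (c).* By (6) and (11), $J\hat Gh_n=g+o_P(1)$ in $\mathcal K$ whenever $h_n\to h_\circ$ in $\mathcal H$. By (10), it suffices to make
$$\mathcal T(h_n-h_\circ)-J(I-S)\mathcal Th_n$$
of order $o_P(\sqrt\alpha)$ in $\mathcal K$. By (12), we may replace $J$ by $I$.

If $\beta_Z<2$, take $h_n=h_\circ$ and apply dominated convergence in (12).

If $\beta_Z=2$, choose $u_n\in\mathcal H$ with $\mathcal Tu_n\to L_Z^{-1}r_0$, slowly enough that $\xi\|u_n\|_{\mathcal H}\to0$. With $h_n=h_\circ+\xi u_n$, the expression equals $\xi S(\mathcal Tu_n-L_Z^{-1}r_0)$. Its $\mathcal K$-norm is $o(\xi)=o(\sqrt\alpha)$. ∎

### C.2 Proof of Lemma 2

Put $\bar G=GU_\kappa^{1/2}$ and $\epsilon_\kappa=\sqrt{\operatorname{df}(\kappa)/N}\le1$. Then $\mathbb E\|\bar G\|\lesssim1$ and $\mathbb E\|\bar G\|_{S_2}^2\le\operatorname{df}(\kappa)$.

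Let $\bar G'$ be an independent copy. Jensen's inequality and the rotation $(\bar G\pm\bar G')/\sqrt2$ give the first inequality below, and (P3), applied conditionally on $\bar G$, gives the second:
$$\mathbb E\|\bar G^*\bar G-\mathbb E\bar G^*\bar G\|\le2\,\mathbb E\|\bar G^*\bar G'\|\lesssim N^{-1/2}\,\mathbb E\Big(\|\bar G\|\sqrt{\operatorname{df}(\kappa)}+\|\bar G\|_{S_2}\Big)\lesssim\epsilon_\kappa .$$
This controls the deviation of $\langle Gf,Gv\rangle$ from its mean $\langle f,v\rangle-\langle\mathcal Tf,\mathcal Tv\rangle$.

For the cross terms, $\alpha^{-1/2}|\langle Gf,\mathcal Tv\rangle|\le\|A_0^*\bar G\|\,\|f\|_\kappa|v|_0$. By (P1) and (P3), $\mathbb E\|A_0^*\bar G\|\lesssim\epsilon_\kappa+o(1)$. Since $|\langle\mathcal Tf,\mathcal Tv\rangle|\le\alpha|f|_0|v|_0$, the bound on $\langle Bf,Bv\rangle$ follows. The same estimates with $f=h_\circ$, together with (5), give the two bounds involving $g$.

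Finally, by (4), the expected squared dual norm of $v\mapsto\langle\zeta,Bv\rangle_{\mathcal K}$ with respect to $|\cdot|_\kappa$ is at most
$$CN^{-1}\big(\|A_0\|_{S_2}^2+\mathbb E\|\bar G\|_{S_2}^2\big)\le C\epsilon_\kappa^2+o(1). \qquad∎$$

### C.3 Proof of Lemma 3

Let $G^0$ be defined like $G$, with $f$ in place of $\check f$. Put $a_z=N^{-1/2}\sum_ls_le_{Z,l}(z)e_{Z,l}\in L_2(Z)$. Then
$$\|a_z\|=1,\qquad N\int w(z)\,a_z\otimes a_z\,d\pi_Z=SM_wS .$$

**Step 1: pure noise.** Fix $b>0$ and let $\Sigma=\min\{L_X/\kappa,b\}$. Constants in this step may depend on $b$. Put $c_x=N^{-1/2}\sum_j\Sigma_{jj}^{1/2}e_{X,j}(x)e_{X,j}$, so that $\|c_x\|^2=\operatorname{Tr}\Sigma/N=O(1)$. The operator
$$A=G^0\Sigma^{1/2}=\sqrt N\int a_z\otimes c_x\,dW(x,z)$$
is a Gaussian element of $S_2$. Its covariance is at most $Mb/N$ times the identity, and $\mathbb E\|A\|_{S_2}^2=O(N)$.

Let $R_1=(I+AA^*)^{-1}$, $R_2=(I+A^*A)^{-1}$ and $Q=A^*R_1$. Then $I-R_1=AQ$, and the derivative of $Q$ in direction $E$ is $R_2E^*R_1-QEQ$. Gaussian integration by parts (D4) gives
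$$I-\mathbb ER_1=N\int\mathbb E\Big[\langle c_x,R_2c_x\rangle(a_z\otimes a_z)R_1-\langle c_x,Qa_z\rangle(a_z\otimes c_x)Q\Big]d\pi_{XZ}.$$
The second term has trace norm $O(\sqrt N)$, because
$$\int\langle c_x,Qa_z\rangle^2d\pi_{XZ}\le MN^{-2}\|\Sigma^{1/2}QS\|_{S_2}^2\le Mb/N .$$

The resolvents are Lipschitz in $A$. By the Poincaré inequality (D4), both $\langle c_x,R_2c_x\rangle$ and $\langle a_z,R_1a_z\rangle$ have variance $O(1/N)$. Call their means $u(x)$ and $v(z)$. Replacing $\langle c_x,R_2c_x\rangle$ by $u(x)$ thus costs another $O(\sqrt N)$ in trace norm. With $\varphi_n=\mathcal Tu$ and $\psi_n=\mathcal T^*v$, we obtain the first bound below, and the second follows by symmetry:
$$\big\|\mathbb ER_1-(I+SM_{\varphi_n}S)^{-1}\big\|_{S_1}\lesssim\sqrt N,\qquad \big\|\mathbb ER_2-(I+\Sigma^{1/2}M_{\psi_n}\Sigma^{1/2})^{-1}\big\|_{S_1}\lesssim\sqrt N . \tag{13}$$

We next show that $\varphi_n$ is asymptotically constant. Locally uniformly in $t\ge0$, the function $N^{-1}\operatorname{Tr}S^2(I+tS^2)^{-1}$ converges to $\Psi(t)$, and
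$$\frac1N\operatorname{Tr}\Sigma(I+t\Sigma)^{-1}\to\Phi_b(t)=\int_0^\infty\frac{\ell(y)\,dy}{1+t\ell(y)},\qquad \ell(y)=\min\{b,\tau(c_py)^{-1/p}\},$$
where $c_p=\int_0^\infty(1+y^{1/p})^{-1}dy$.

Pass to a subsequence along which the essential infima and suprema of $\varphi_n$ and $\psi_n$ converge, to $\varphi^-,\varphi^+$ and $\psi^-,\psi^+$. We have
$$\psi_n(x)=N^{-1}\operatorname{Tr}\big(\mathbb ER_1\,SM_{q(x,\cdot)}S\big),\qquad \int q(x,\cdot)\,d\pi_Z=1 .$$
Using (13), operator monotonicity of the inverse and (2), we get the first chain below. The second is symmetric:
$$\Psi(\varphi^+)\le\psi^-\le\psi^+\le\Psi(\varphi^-),\qquad 0<\Phi_b(\psi^+)\le\varphi^-\le\varphi^+\le\Phi_b(\psi^-).$$
Hence $F_b(\varphi^+)\ge1\ge F_b(\varphi^-)$, where
$$F_b(t)=\frac{\Phi_b(\Psi(t))}{t}=\frac{\Psi(t)\,\Phi_b(\Psi(t))}{t\,\Psi(t)} .$$
In the last expression the numerator strictly decreases and the denominator strictly increases. So $\varphi^+=\varphi^-$ is the unique root $\varphi_b$ of $F_b=1$. By (13),
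$$\big\|\mathbb ER_1-(I+\varphi_bS^2)^{-1}\big\|_{S_1}=o(N).$$

The gradient in $A$ of $N^{-1}\operatorname{Tr}((I-R_1)M_w)$ has norm $O(\|A\|_{S_2}/N)$, so its variance tends to zero by (D4). With (2), we conclude that, in probability,
$$\frac1N\operatorname{Tr}\big((I-R_1)M_w\big)\to\varphi_b\Psi(\varphi_b)\int w\,d\pi_Z,\qquad \int w\,\langle a_z,R_1a_z\rangle\,d\pi_Z\to\Psi(\varphi_b)\int w\,d\pi_Z .$$
As $b\to\infty$, $t\Phi_b(t)$ increases to $(\tau t)^p$. Therefore $\varphi_b\to\varphi(\tau)$.

**Step 2: perturbations.** Call $C:\mathcal H\to L_2(Z)$ *admissible* if $C-G^0$ is the sum of an operator of rank $o(N)$ and an operator on $L_2(X)$ with Hilbert–Schmidt norm $o_P(\sqrt N)$. Put $H[C]=C(C^*C+\kappa)^{-1}C^*$. Then $H[C]=I-(I+A_CA_C^*)^{-1}$ with $A_C=C(L_X/\kappa)^{1/2}$.

At most $2\operatorname{df}(b\kappa)$ eigenvalues of $L_X/\kappa$ exceed $b$. For admissible $C$ we therefore have $A_C=A+E_1+E_2$, with
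$$\operatorname{rank}E_1\le\big(2(\tau/b)^p+o(1)\big)N,\qquad \|E_2\|_{S_2}=o_P(\sqrt N).$$
The resolvent identity gives
$$\|H[C]-(I-R_1)\|_{S_1}\le2\operatorname{rank}E_1+\|E_2\|_{S_2}\big(2\|A\|_{S_2}+\|E_2\|_{S_2}\big).$$
Letting $n\to\infty$ and then $b\to\infty$, we get, in probability,
$$\frac1N\operatorname{Tr}(H[C]M_w)\to D\int w\,d\pi_Z,\qquad \int w\,\langle a_z,(I-H[C])a_z\rangle\,d\pi_Z\to\psi\int w\,d\pi_Z . \tag{14}$$

The operator $B$ is admissible. Indeed, $\mathbb E\|G-G^0\|_{S_2}^2=\|\mathcal T\|_{S_2}^2\le M$. For $\alpha^{-1/2}\mathcal T$, split the singular values at one and use (P1). This proves the first claim of the lemma.

**Step 3: decoupling $g$ from $B$.** Let $v_\circ(z)=\operatorname{Var}(h_\circ(X)\mid Z=z)\le M\|h_\circ\|^2$. Put $\chi=\check h_\circ/\sqrt{v_\circ}$, with $\chi=0$ where $v_\circ=0$, and define
$$Kf(z)=\mathbb E[f(X)\chi(X,Z)\mid Z=z].$$
The operator $K$ has kernel $q\chi$, so $\|K\|_{S_2}^2\le M$.

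Define $G''$ like $G$, with $(Kf)\chi$ in place of $\check f$, and put $B'=B-G''$. The function $\check f-(Kf)\chi$ is conditionally orthogonal to $\chi$ given $Z$. Hence $B'$ is independent of $(g,G'')$. Also, $\mathbb E\|G''f\|^2\le\|Kf\|^2$.

Let $P$ be the projection onto the closed span of $\{e_{X,j}:j>\sqrt N\}$. Then $\|G''P\|_{S_2}=o_P(1)$ on $L_2(X)$, and both $B'$ and $B'P$ are admissible. For $C:\mathcal H\to L_2(Z)$, write
$$\mathcal V(C)=\langle g,(I-H[C])g\rangle=\min_{f\in\mathcal H}\ \|g+Cf\|^2+\kappa\|f\|_{\mathcal H}^2 .$$
The covariance of $g$ is $N^{-1}SM_{v_\circ}S$, which has norm $O(1/N)$ and trace $V$. Independence and (14) therefore give $\mathcal V(B')\to V\psi$ and $\mathcal V(B'P)\to V\psi$. We bound $\mathcal V(B)$ between these two quantities.

*Upper bound.* Let $f=Pf$ attain $\mathcal V(B'P)$. By (7), $\|f\|\le O_P(1)(1+\|G''Pf\|)$, so $\|f\|=O_P(1)$ and $\|G''f\|=o_P(1)$. Using $f$ as a test function gives $\mathcal V(B)\le\mathcal V(B'P)+o_P(1)$.

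*Lower bound.* Let $f$ attain $\mathcal V(B)$, so that $|f|=O_P(1)$ by (7). Put $y=(I-H[B'])g$. From $\|g+Bf\|^2\ge2\langle y,g+Bf\rangle-\|y\|^2$ we get
$$\mathcal V(B)\ge2\langle y,g\rangle-\|y\|^2-\kappa^{-1}\|B'^*y\|_{\mathcal H}^2+2\langle y,G''f\rangle=\mathcal V(B')+2\langle y,G''f\rangle .$$

It remains to show that $|\langle y,G''f\rangle|\le o_P(1)|f|$ for all $f$. Condition on $B'$. For fixed $f$, the Gaussian quadratic form $\langle y,G''f\rangle$ has variance $O(\|Kf\|^2/N)$ and mean $\langle\hat\psi,\sqrt{v_\circ}Kf\rangle$, where
$$\hat\psi(z)=\langle a_z,(I-H[B'])a_z\rangle\in[0,1].$$
Summing the variances over an orthonormal basis shows that the fluctuation is at most $o_P(1)\|f\|$, uniformly in $f$.

By (14), $\hat\psi$ converges to the constant $\psi$ weakly in $L_2(Z)$, in probability. Since $f\mapsto\sqrt{v_\circ}Kf$ is compact, the mean equals
$$\psi\int\sqrt{v_\circ}\,Kf\,d\pi_Z+o_P(1)\|f\|=\psi\big(\langle h_\circ,f\rangle-\langle r_0,\mathcal Tf\rangle\big)+o_P(1)\|f\| .$$
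By (5), this is $o_P(1)|f|$. Hence $\mathcal V(B)\to V\psi$. ∎

## D Auxiliary Results

**(D1) Chevet–Gordon inequality** (Halko et al., 2011, Proposition 10.1). If $\mathbf G$ has independent standard normal entries and $A_1,A_2$ are fixed matrices, then
$$\mathbb E\|A_1\mathbf GA_2\|\le\|A_1\|\|A_2\|_{S_2}+\|A_1\|_{S_2}\|A_2\| .$$

**(D2) Gaussian coupling** (Zhai, 2018, Theorem 1.1). Let $\Xi_1,\dots,\Xi_m$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|\Xi_i\|\le R$. The quadratic Wasserstein distance between $m^{-1/2}\sum_i\Xi_i$ and the centered Gaussian law with the same covariance is at most $5\sqrt d\,R(1+\log m)/\sqrt m$.

**(D3) Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). Let $\Xi$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, and let $v=\max\{\|\mathbb E\Xi\Xi^*\|,\|\mathbb E\Xi^*\Xi\|\}$. Then
$$\mathbb E\|\Xi\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13R\log(d_1+d_2).$$

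**(D4) Gaussian calculus** (see Pastur and Shcherbina, 2011, Chapter 2). Let $A$ be a centered Gaussian vector with covariance $\Omega$, and let $F$ be continuously differentiable with a gradient of polynomial growth. Then
$$\mathbb E[AF(A)]=\Omega\,\mathbb E\nabla F(A),\qquad \operatorname{Var}F(A)\le\|\Omega\|\,\mathbb E\|\nabla F(A)\|^2 .$$

Results (D1) and (D4) extend to the Hilbert–Schmidt setting used above by finite-dimensional projection.
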